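# How much disagreement can best-response dynamics tolerate in zero-sum stochastic games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best-response dynamics of Leslie, Perkins and Xu (2020) learn the value of a finite zero-sum stochastic game, and its asymptotic value if the discount factor δ rises slowly to 1. Both players use the same δ. We let them differ. With payoffs in [0,1] and fixed discount factors of at least 1/2, the worst-case error has exact order min{1,h}, where h is the difference between the players' horizons 1/(1−δ). For sufficiently slowly rising discount factors, a discrepancy $(1-\delta)^\theta$ is harmless in every game if θ>2. If 1<θ<2, there is a game in which, from an open set of initial strategies, both players' estimates end near one extreme of the payoff range while the asymptotic value is near the other. In the original δ-converging dynamic, any difference in the initial discount factors has this effect in a suitable five-state game. If each player instead updates towards the payoff of her best response, it suffices that the ratio of the horizons tends to 1.

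*JEL classification:* C73

*Keywords:* Stochastic games; Best-response dynamics; Asymptotic value; Unequal discounting

## 1. Introduction

A learning dynamic is meant to explain how players reach equilibrium without coordinating in advance. Leslie, Perkins and Xu (2020), henceforth LPX, provide such dynamics for finite zero-sum stochastic games. Strategies move quickly towards best responses in auxiliary games, while the continuation payoffs that define those games are revised slowly. With a fixed discount factor δ, the continuation payoffs converge to the value (their Theorem 3.1). In the δ-converging dynamic, δ drifts to 1 and the limit is the asymptotic value (their Theorem 5.1).

Some coordination remains in this model. Discount factors and continuation payoffs are subjective, yet the two players hold the same ones. We give each player her own and ask how far apart they may be. One might expect a wide tolerance: stage payoffs are still zero-sum, and if both discount factors tend to 1, the players are trying to learn the same number.

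The tolerance is in fact very narrow. It is governed by the *difference* between the horizons $H_i=1/(1-\delta_i)$, rather than by their ratio. Take payoffs in [0,1]. Section 3 shows that, for fixed discount factors of at least 1/2, the worst-case error has order $\min\{1,|H_1-H_2|\}$. A disagreement of one period can therefore cause an error of constant size, however long the horizons are.

Section 4 contains the main example. Suppose the horizons tend to infinity with growth rate $O(1/t)$, as in LPX, and eventually differ by at least some positive power of the shorter one. We construct a game in which, from identical continuation payoffs and an open set of strategies, both players make an error arbitrarily close to 1. The game depends on the two schedules of discount factors. Conversely, if the horizons grow slowly enough and their difference vanishes, the dynamic converges in every game. This determines the critical exponent, although it leaves open differences that neither vanish nor grow polynomially.

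Section 5 traces the fragility to the payoff towards which the players revise their estimates. Related work, including the sources of the ingredients of our examples, is discussed in Section 6.

## 2. The game models

### 2.1. Zero-sum stochastic games

A game has a finite state set $S$, finite action sets, transition probabilities $P_{s,s'}(a)$, and stage payoffs $r_s(a)\in[0,1]$ paid by Player 2 to Player 1. For $u\in\mathbb R^S$, the auxiliary game in state $s$ has payoff
$$f_{s,u,\delta}(a)=(1-\delta)r_s(a)+\delta\sum_{s'}P_{s,s'}(a)u_{s'},$$
extended bilinearly to mixed actions. Let $T_\delta u$ be the vector of values of these games. The operator $T_\delta$ is monotone and is a δ-contraction in the maximum norm $\|\cdot\|$. Its fixed point is the discounted value $\mathrm{Val}(\delta)$ (Shapley, 1953).

Bewley and Kohlberg (1976) prove that, for δ near 1, $\mathrm{Val}(\delta)$ is a convergent power series in $(1-\delta)^{1/N}$ for some integer $N$. Each coordinate is therefore eventually monotone, and the asymptotic value $v=\lim_{\delta\to1}\mathrm{Val}(\delta)$ exists.

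### 2.2. Schedules

Time runs over $t\ge2$. We write $y'=t\dot y$ for the derivative with respect to $\log t$, and put $\lambda=1-\delta$ and $H=1/\lambda$.

A *schedule* is a $C^1$ function $\delta(t)\in(0,1)$ that tends to 1 and satisfies $0\le H'\le\beta$ for some constant β. It follows that
$$|\lambda'|\le\beta\lambda^2,\qquad \lambda(t)\ge \frac{c}{\log t}\ \text{ for some }c>0,\qquad \int_2^\infty\frac{\lambda}{t}\,dt=\infty. \tag{2.1}$$
LPX use $\dot\delta=(1-\delta)/(t\log t)$. We call its solutions *LPX schedules*. They have $H(t)=H(2)\log t/\log2$, so $H'$ is a constant greater than 1.

### 2.3. The dynamic with private estimates

Player $i$ has a discount factor $\delta_i$, either constant or a schedule, and a vector $u^i\in[0,1]^S$ of continuation payoffs. Both vectors are expressed as payments to Player 1. With $f^i_s=f_{s,u^i,\delta_i}$, the dynamic is
$$\dot u^i_s=\frac{f^i_s(x_s)-u^i_s}{t},\qquad \dot x^i_s=b^i_s-x^i_s, \tag{2.2}$$
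where the mixed action $b^1_s$ maximises $f^1_s(\cdot,x^2_s)$ and $b^2_s$ minimises $f^2_s(x^1_s,\cdot)$. Solutions exist from every initial condition (Aubin and Cellina, 1984). If $\delta_1=\delta_2$ and $u^1(2)=u^2(2)$, then $u^1=u^2$ for ever and we recover the dynamics of LPX.

Exchanging the players and replacing $r$ by $1-r$ gives the *mirror game*. This operation maps solutions to solutions.

## 3. Fixed discount factors

For constants $\delta_1,\delta_2$, let $\mathrm{Err}(\delta_1,\delta_2)$ be the supremum, over all games and all solutions of (2.2), of
$$\limsup_{t\to\infty}\max_i\|u^i(t)-\mathrm{Val}(\delta_i)\|.$$

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, for all $\delta_1,\delta_2\in[1/2,1)$ and $h=|H_1-H_2|$,*
$$c\min\{1,h\}\le \mathrm{Err}(\delta_1,\delta_2)\le\min\{1,4h\}.$$
*The lower bound holds already for games with four states.*

**Sketch proof.** The players' continuation payoffs can differ by order $h\lambda$, and so can their auxiliary games. This bounds the error per stage, and discounting multiplies it by $1/\lambda$.

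For the lower bound, we use the discrepancy to make a tie in rock-paper-scissors slightly unattractive to both players. Play then cycles, and a best response always appears to earn order $h\lambda$ more than the current profile. We add a safe action that keeps the state unchanged and gives Player 1 a higher payoff. Its advantage in the auxiliary game carries a factor λ, so it is never chosen. Appendices A–C give the details. □

## 4. The δ-converging dynamic

We begin with a sufficient condition for convergence.

**Theorem 4.1.** *Let $\delta_1,\delta_2$ be schedules with $\beta_0=\limsup H_1'<1$ and $h=\limsup|H_1-H_2|<\infty$. In every game, every solution of (2.2) satisfies*
$$\limsup_{t\to\infty}\|u^i(t)-v\|\le\frac{2h}{1-\beta_0},\qquad i=1,2.$$

Our main result says that no polynomial growth of the difference can be allowed, however slow the schedules are.

**Theorem 4.2.** *Let $\delta_1,\delta_2$ be schedules with $H_1-H_2\ge H_2^{\varepsilon}$ for all large $t$, where $0<\varepsilon\le1$. Let $\mu\in(0,1/2)$, and let $n$ be an integer with $2^{-n}<\varepsilon$. There are a game with $n+4$ states, a state $*$, a vector $\bar u$ and a non-empty open set of strategy profiles with the following property. Every solution of (2.2) that starts in this set with $u^1(2)=u^2(2)=\bar u$ satisfies*
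$$\limsup_{t\to\infty}u^i_*(t)\le\mu\quad(i=1,2),\qquad\text{although}\qquad v_*\ge1-\mu. \tag{4.1}$$
*This persists under small changes in the initial estimates of the non-absorbing states.*

**Sketch proof.** We need one game that generates a disagreement much larger than λ at all late times. We take a game whose value behaves like $\lambda^{a}$ with $a=2^{-n}$. A relative difference $\lambda^{1-\varepsilon}$ in discount rates then separates the players' estimates by roughly $\lambda^{1-\varepsilon+a}$, which is enough to sustain the cycle of Section 3. A further state, whose estimated payoff falls very slowly from 1 to 0, keeps the safe action unattractive until the disagreement has built up. The proof is in Appendix D. □

**Corollary 4.3.**

*(i) Let $\delta_1,\delta_2$ be LPX schedules with $\delta_1(2)\ne\delta_2(2)$. For every $\mu\in(0,1/2)$, the conclusion of Theorem 4.2, or its mirror image, holds in some five-state game.*

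*(ii) Let $\delta_1,\delta_2$ be schedules with $\limsup H_1'<1$ and $|\delta_1-\delta_2|\sim(1-\delta_1)^\theta$. If θ>2, then $u^i(t)\to v$ along every solution in every game. If 1<θ<2, the conclusion of Theorem 4.2, or its mirror image, holds for some $n$.*

**Proof.** In (i), $|H_1-H_2|$ is proportional to either horizon, so we may take $\varepsilon=3/4$ and $n=1$. In (ii), $|H_1-H_2|\sim H_1^{2-\theta}$, and Theorems 4.1 and 4.2 apply. □

The bound 1 on $H'$ in Theorem 4.1 cannot be raised, even with a common discount factor.

**Theorem 4.4.** *Let $\delta_1=\delta_2$ be a schedule with $\liminf H'>1$, such as any LPX schedule. For all $\varepsilon,\mu\in(0,1/2)$ there are a five-state game and initial vectors $u^1(2),u^2(2)$, differing by ε in one coordinate only, such that (4.1) holds for every solution from a non-empty open set of strategy profiles.*

## 5. Updating towards best-response payoffs

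In (2.2), a player revises her estimate towards the payoff of the current profile. Suppose she uses the payoff of her best response instead:
$$\dot u^1_s=\frac{f^1_s(b^1_s,x^2_s)-u^1_s}{t},\qquad \dot u^2_s=\frac{f^2_s(x^1_s,b^2_s)-u^2_s}{t},\qquad \dot x^i_s=b^i_s-x^i_s. \tag{5.1}$$
By Lemma A.1, this target has the same long-run time average as the realised payoff $f^i_s(b_s)$, which LPX consider and set aside in their Section 4.

**Theorem 5.1.** *For any two schedules and any game, every solution of (5.1) satisfies*
$$\limsup_{t\to\infty}\|u^i(t)-v\|\le\limsup_{t\to\infty}|1-H_1/H_2|,\qquad i=1,2.$$

**Sketch proof.** A best response earns a player at least her value of the auxiliary game. Thus $u^1\ge v\ge u^2$ in the limit, and the error is at most the disagreement itself, with no factor $1/\lambda$. See Appendix A. □

In particular, (5.1) converges for every θ>1 in Corollary 4.3(ii), and also in the setting of Theorem 4.4.

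## 6. Discussion

Vigeral (2010) studies the flow $u'=T_\delta u-u$, in which auxiliary games are solved exactly. He shows that it forgets its initial condition when the integral in (2.1) diverges, and that asymptotically close schedules give asymptotically close solutions. Lemma A.2 follows his contraction method. Theorems 4.2 and 4.4 show that neither kind of robustness survives in (2.2) when the differences are between the two players.

Several later papers allow heterogeneity with fixed discounting. Baudin and Laraki (2022) extend the LPX dynamic to other revision rates and treat different priors in team games. Sayin, Parise and Ozdaglar (2022) allow private estimates in zero-sum games. The best-response target in (5.1) is theirs, and Baudin and Laraki suggest it as a variant of LPX. Sayin and Cetiner (2022) and Arslantas et al. (2023) allow different learning rates or rules, under a bound on a common discount factor. Sayin (2022) obtains convergence with player-dependent discount factors for another dynamic, when one player controls the transitions in each state. These are convergence results. We know of no earlier lower bound on the effect of unequal discounting on the LPX dynamics.

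Lehrer and Pauzner (1999) show that unequal patience creates gains from trading payoffs over time. That is not what happens in Theorem 4.2, where Player 1 settles for far less than she can guarantee.

The ingredients of our examples have earlier sources. The six-step cycle is due to Shapley (1964), and Sparrow, van Strien and Harris (2008) study such orbits in a family of games passing through a zero-sum game. Adding a good action that a rock-paper-scissors cycle never adopts goes back to Dekel and Scotchmer (1992) and Viossat (2008). The game in Lemma D.2 adapts the Purgatory game of Hansen, Koucký and Miltersen (2009). What we add is that disagreement about discounting generates the cycle inside a game with zero-sum stage payoffs, together with the size of disagreement that this requires.

Two questions remain. First, we do not know whether a fixed game can defeat slow schedules whose horizons differ by a constant, or by a subpolynomial amount. Theorem 3.1 does not settle this, because its game varies with the discount factors. Second, our examples use an open set of initial strategies, and we do not know whether failure can occur from almost all of them.

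## Appendix A. Proofs of the upper bounds

Differential inequalities are understood to hold almost everywhere. We use the following consequence of Gronwall's inequality and (2.1), which is also valid for constant λ. If $y,e,e_0\ge0$, $c>0$ and $\int e_0\,dt/t<\infty$, then
$$y'\le-c\lambda y+e+e_0\quad\Longrightarrow\quad\limsup y\le\limsup\frac{e}{c\lambda}. \tag{A.1}$$

The first lemma adapts the energy calculation of Harris (1998) and Hofbauer and Sorin (2006).

**Lemma A.1.** *Let $G^1(t),G^2(t)$ be locally Lipschitz matrices whose entries have time derivatives at most $K/t$ in absolute value. Let $\dot x^i=b^i-x^i$, where $b^1$ attains $M=\max G^1(\cdot,x^2)$ and $b^2$ attains $m=\min G^2(x^1,\cdot)$. Then*
$$|\dot M+M-G^1(b)|\le K/t,\qquad|\dot m+m-G^2(b)|\le K/t.$$
*If also $|G^1(b)-G^2(b)|\le\eta$, where η is locally Lipschitz and $|\dot\eta|\le K/t$, then*
$$|M-m|\le\eta+|M(2)-m(2)|e^{2-t}+6K/t.$$

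**Proof.** Consider a time at which $M$, $G^1$ and $x^2$ are differentiable. For each maximising action $a$, the non-negative function $M-G^1(a,x^2)$ vanishes at that time, so its derivative does too. Hence $\dot M=G^1(a,b^2)-M+\dot G^1(a,x^2)$. Average over $b^1$. The argument for $m$ is the same.

Now $y=|M-m|-\eta$ satisfies $\dot y\le-y+3K/t$, and $\int_2^te^{s-t}\,ds/s\le2/t$. □

**Lemma A.2.** *Let δ be constant or a schedule. If $u'\ge T_\delta u-u-e$ in every coordinate, where $e(t)\ge0$, then*
$$\limsup\max_s\,(\mathrm{Val}_s(\delta)-u_s)\le\limsup e/\lambda.$$
*The mirror statement also holds.*

**Proof.** Put $y=\max_s(\mathrm{Val}_s(\delta)-u_s)^+$. Then $T_\delta u\ge\mathrm{Val}(\delta)-\delta y$, so for large $t$,
$$y'\le-\lambda y+e+\|\mathrm{Val}(\delta)'\|.$$
The last term is integrable against $dt/t$, because each coordinate of $\mathrm{Val}(\delta(t))$ is bounded and eventually monotone. Apply (A.1). □

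Put $d=u^1-u^2$. At every action pair,
$$f^1-f^2=\delta_1Pd+(\lambda_1-\lambda_2)(r-Pu^2),$$
so $|f^1-f^2|\le\eta:=\delta_1\|d\|+|\lambda_1-\lambda_2|$. Under either (2.2) or (5.1), Lemma A.1 applied to the auxiliary games gives
$$|M_s-m_s|\le\eta+O(1/t). \tag{A.2}$$

**Lemma A.3.** *Along every solution of (2.2), for $i,j\in\{1,2\}$,*
$$\|d\|'\le-\lambda_j\|d\|+|\lambda_1-\lambda_2|,\qquad\limsup\|u^i-\mathrm{Val}(\delta_i)\|\le2\limsup\eta/\lambda_i.$$

**Proof.** Since $d'=f^1(x)-f^2(x)-d$, we have $\|d\|'\le\eta-\|d\|$. This is the first claim for $j=1$, and $j=2$ is symmetric.

Both $f^1_s(x_s)$ and $(T_{\delta_1}u^1)_s$ lie in $[m_s-\eta,M_s]$. Both $f^2_s(x_s)$ and $(T_{\delta_2}u^2)_s$ lie in $[m_s,M_s+\eta]$. By (A.2), these intervals have length at most $2\eta+O(1/t)$. As $t\lambda_i\to\infty$, Lemma A.2 gives the second claim. □

**Proof of the upper bound in Theorem 3.1.** We have $|\lambda_1-\lambda_2|=h\lambda_1\lambda_2$. Taking $j\ne i$ in Lemma A.3 gives $\limsup\|d\|\le h\lambda_i$. Hence $\limsup\eta\le2h\lambda_i$, and the error is at most $4h$. It is trivially at most 1. □

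**Proof of Theorem 4.1.** By Lemma A.3, $Z=H_1\|d\|$ satisfies
$$Z'\le\lambda_1\big(-(1-H_1')Z+|H_1-H_2|\,H_1/H_2\big).$$
Since $H_1/H_2\to1$, (A.1) gives $\limsup Z\le h/(1-\beta_0)$. Also $|\lambda_1-\lambda_2|=o(\lambda_i)$. Thus $\limsup\eta/\lambda_i\le h/(1-\beta_0)$, and Lemma A.3 completes the proof. □

**Proof of Theorem 5.1.** Here $(u^1)'=M-u^1\ge T_{\delta_1}u^1-u^1$ and $(u^2)'=m-u^2\le T_{\delta_2}u^2-u^2$. Lemma A.2 gives $\liminf u^1_s\ge v_s\ge\limsup u^2_s$. Each error is therefore asymptotically at most $\limsup\|d\|$.

By (A.2), $\|d\|'\le-\lambda_1\|d\|+|\lambda_1-\lambda_2|+O(1/t)$. Apply (A.1). □

## Appendix B. A persistent cycle

For $a,b\in\mathbb Z_3$, let $R_\zeta(a,b)$ equal $1$, $\zeta$ or $-1$ according as $a=b+1$ (a win), $a=b$ (a tie) or $a=b-1$ (a loss). Consider the dynamic of Lemma A.1 with $G^i=R_{\zeta_i(t)}$. Put
$$D=(\zeta_2-\zeta_1)^+,\qquad A_1=M-\zeta_1/3\ge0,\qquad A_2=\zeta_2/3-m\ge0.$$

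**Lemma B.1.** *There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following properties.*

*(i) For every $T$ there is a non-empty open set $O$ of profiles such that the following holds for all small enough ρ>0. Suppose the $\zeta_i$ are $C^1$, with $|\zeta_i|\le\rho$ and $|\dot\zeta_i|\le\rho/t$, and that $\zeta_2-\zeta_1\ge\rho/\sqrt t$ for $t\ge T$. Then the solution from each point of $O$ is unique and satisfies, for all $t\ge2$,*
$$A_1\ge c_0D-C_0/t,\qquad|R_{\zeta_1}(x)-\zeta_1/3|\le C_0(D^2+1/t^2). \tag{B.1}$$

*(ii) If $\zeta_1<\zeta_2$ are constants close enough to 0, some solution satisfies (B.1) with the terms in $1/t$ and $1/t^2$ deleted.*

**Proof.** *Step 1: the phases.* Call $e^tx^i$ the counts of Player $i$. The count of the action being played grows at unit rate with respect to $e^t$, and the other counts stay fixed. Against counts $N$, Player $i$ maximises $N_{a-1}-N_{a+1}+\kappa_iN_a$, where $\kappa_1=\zeta_1$ and $\kappa_2=-\zeta_2$.

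We shall show that play passes through phases $j=0,1,\dots$, starting at times $t_j$. In phase $j$, the winner plays $j+1$ and the loser plays $j$. The winner is Player 1 when $j$ is even. The phase ends when the loser becomes indifferent between $j$ and $j+2$, and switches.

Let $N$ and $L$ be the counts of the winner and loser at $t_j$, and put
$$\xi_j=(n_1,n_2,l_1,l_2)=(N_j-N_{j+1},\ N_{j+2}-N_{j+1},\ L_{j+1}-L_{j+2},\ L_j-L_{j+2}).$$
Let $\theta_j=(1+\kappa)/2$, where κ is the loser's tie payoff at $t_{j+1}$. The indifference condition says that the two growing counts increase by $g=\theta_jn_1+(1-\theta_j)n_2$ during the phase. Since $g\le e^{t_j}$, a phase lasts at most $\log2$. Moreover,
$$\xi_{j+1}=\big(l_1,\ l_2+g,\ n_2-n_1,\ (1-\theta_j)(n_2-n_1)\big).$$
For $j\ge1$ we thus have $l_2=(1-\theta_{j-1})l_1$, and $\mathbf a_j=(n_1,l_1,n_2-n_1)$ satisfies
$$\mathbf a_{j+1}=E(\theta_{j-1},\theta_j)\mathbf a_j,\qquad E(\theta,\varphi)=\begin{pmatrix}0&1&0\\0&0&1\\1&-\theta&1-\varphi\end{pmatrix}.$$

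*Step 2: a cone in which the phases are forced.* Suppose first that ρ=0 and $\mathbf a_j=(2,2,2)$, so that $g=3$. When the counts have grown by $s\in[0,3]$, the actions $j,j+1,j+2$ earn
$$(4-s,\,-2,\,s-2)\ \text{ for the loser},\qquad(-2,\,1+s,\,1-s)\ \text{ for the winner}.$$
The prescribed actions are the unique best responses, apart from one indifference at $s=0$ and one at $s=3$. At each of these, the other player's best response is unique, and the relevant payoff difference crosses zero with slope 2.

A positive ρ changes these slopes by at most $2\rho$, and payoff differences are homogeneous in the count differences. Hence there is a narrow open cone $\mathcal K$ around $(1,1,1)$ such that, for small ρ, $\mathbf a_j\in\mathcal K$ forces every solution through phase $j$ as described. During that phase, $A_1$, $A_2$ and the distance from $x$ to the uniform profile $\bar x$ are all within absolute constant factors of $e^{-t}\|\mathbf a_j\|$.

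*Step 3: the map over two phases.* The matrix $Q(\theta,\varphi)=E(\varphi,\theta)E(\theta,\varphi)$ has determinant 1. The characteristic polynomial of $E(\theta,\theta)$ is $z^3-(1-\theta)z^2+\theta z-1$. So $Q(\frac12,\frac12)$ has eigenvalues $1$ and $(-7\pm i\sqrt{15})/8$. Near $(\frac12,\frac12)$, $Q$ therefore has a smooth real eigenvalue Λ and a complex pair of modulus $\Lambda^{-1/2}$.

If $\theta+\varphi=1$, both factors of $Q$ fix $(1,1,1)$, so Λ=1. On the diagonal, the real root of the polynomial is $1+\frac25(1-2\theta)+O((1-2\theta)^2)$. Together these facts give
$$\Lambda=1+\big(\tfrac45+o(1)\big)(1-\theta-\varphi)\qquad\text{as }(\theta,\varphi)\to(\tfrac12,\tfrac12). \tag{B.2}$$

For odd $j$, take $\theta=(1-\zeta_2(t_j))/2$ and $\varphi=(1+\zeta_1(t_j))/2$. Write $\mathbf a_j$ as $(y_j,w_j)\in\mathbb R\times\mathbb C$ in eigencoordinates of $Q(\theta,\varphi)$, chosen smoothly and with $y>0$ at $(1,1,1)$. Fix $s_0>0$ so small that, for small ρ, the conditions $y_j>0$ and $s_j:=|w_j|/y_j\le s_0$ imply $\mathbf a_j,\mathbf a_{j+1}\in\mathcal K$.

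Over two phases, the matrices and the coordinates change by $O(\rho/t_j)$. Under these conditions, therefore,
$$y_{j+2}\ge(\Lambda-C\rho/t_j)\,y_j,\qquad s_{j+2}\le\Lambda^{-3/2}s_j+C\rho/t_j,$$
with $C$ absolute. If $t_j\ge T$, (B.2) gives $\Lambda\ge1+\rho/(4\sqrt{t_j})$. After increasing $T$ if necessary, independently of ρ, we obtain $s_{j+2}\le s_0$ and $y_{j+2}\ge y_j$. So once the conditions hold at some $t_j\ge T$, they hold for ever. The increments $g$ are then bounded below, and $t_j\to\infty$.

*Step 4: the start.* Take $x^1(2)=(2,1,4)/7$ and $x^2(2)=(3,3,1)/7$. For ρ=0, this is a multiple of the point $s=1$ in Step 2, with $j=0$. All the $\mathbf a_j$ with $j\ge1$ are then the same positive multiple of $(1,1,1)$, so $t_J>T$ for some odd $J$. By continuity over these finitely many phases, there is a neighbourhood $O$ of the profile such that, for small ρ, the phases up to $J$ are as described, with $t_J>T$, $y_J>0$ and $s_J\le s_0$.

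*Step 5: the size of the cycle.* Ties are never played, so Lemma A.1 applies with η=0. It gives
$$A_1+A_2=\frac{\zeta_2-\zeta_1}{3}+M-m=\frac{\zeta_2-\zeta_1}{3}+O(1/t).$$
Also $R_{\zeta_1}(x)-\zeta_1/3=R_{\zeta_1}(x^1-\bar x^1,x^2-\bar x^2)$. Now (B.1) follows from the last sentence of Step 2.

For (ii), start at the beginning of an odd phase with $w_j=0$, scaled so that $A_1+A_2=D/3$. The map over two phases is exactly $Q$, and Λ>1, so the phases continue for ever. Initially $M=m$, and Lemma A.1 with $K=0$ shows that this persists. □

## Appendix C. Proof of the lower bound in Theorem 3.1

Throughout the remaining appendices, ⊤ and ⊥ are absorbing states with payoffs 1 and 0. Both players initially evaluate them correctly, and hence always do.

By the mirror symmetry, assume $\delta_1>\delta_2$. A state σ pays 1, moves to ⊥ with probability $\lambda_1$, and otherwise stays. Start $u^i_\sigma$ at its rest point $z_i=\lambda_i/(\lambda_i+\delta_i\lambda_1)$. Then
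$$z_2-z_1=\frac{\lambda_2-\lambda_1}{(1+\delta_1)(\lambda_2+\delta_2\lambda_1)}\in[h\lambda_1/4,\ h\lambda_1],\qquad h\lambda_1\le\min\{1,h\}.$$

In a fourth state $*$, both players choose from $\mathbb Z_3$ and the stage payoff is 1/2. A win leads to ⊤ and a loss to ⊥. A tie leads to ⊤, σ or ⊥ with probabilities $1/2$, $\rho/2$ and $(1-\rho)/2$, where ρ is a small absolute constant. Thus $f^i_*=\frac12+\frac12\delta_iR_{\zeta_i}$ with $\zeta_i=\rho z_i$.

Put $B=\frac12+\delta_1\zeta_1/6$ and $k=c_0\rho\min\{1,h\}/32$. Give Player 1 an extra, safe action that pays $B+k$ and keeps the state at $*$. Then $\mathrm{Val}_*(\delta_1)\ge B+k$.

Let $x_*$ follow the solution in Lemma B.1(ii), with $u^1_*(2)=B$. Then $|u^1_*-B|\le C_0D^2$ at all times. The best action in $\mathbb Z_3$ earns at least $B+c_0D/4$. The safe action earns at most
$$B+\lambda_1k+C_0D^2\le B+c_0D/8+C_0D^2,$$
which is smaller when ρ is small, because $0<D\le\rho\min\{1,h\}$. So this is a solution of (2.2). Its error is at least $k-C_0D^2\ge k/2$ for small ρ. □

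## Appendix D. Proofs of Theorems 4.2 and 4.4

Fix two schedules with a common bound β, and put $\bar\lambda=\lambda_1+\lambda_2$. A *source* is a game containing ⊤, ⊥ and a state σ, together with a set $U$ of pairs $(u^1(2),u^2(2))$, such that $z_i=u^i_\sigma$ satisfies
$$|z_i'|=O(\bar\lambda),\qquad(z_2-z_1)/\bar\lambda\to\infty, \tag{D.1}$$
uniformly over all solutions with initial estimates in $U$ and arbitrary initial strategies.

**Proposition D.1.** *Given a source and $\mu\in(0,1/2)$, one can add two states $o$ and $*$ with the following property. Conclusion (4.1) holds whenever the estimates in the source start in $U$, $u^1_o(2)$ is close enough to 1, and $x_*(2)$ lies in a certain non-empty open set.*

**Proof.** We choose small parameters ρ, γ and ν, in that order.

*The game.* State $o$ pays 1, moves to ⊥ with probability ν, and otherwise stays.

In state $*$, Player 2 chooses from $\mathbb Z_3$. Player 1 chooses from $\mathbb Z_3$ or takes a safe action, which pays $1-\mu$ and keeps the state at $*$. Hence $v_*\ge1-\mu$. Every pair in $\mathbb Z_3\times\mathbb Z_3$ pays 1 and has the following transition probabilities.

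| | to $o$ | to ⊤ | to σ | to ⊥ |
|---|---|---|---|---|
| win | 1−2γ | 2γ | 0 | 0 |
| tie | 1−2γ | γ | ργ | (1−ρ)γ |
| loss | 1−2γ | 0 | 0 | 2γ |

The new states do not affect the source. With $\zeta_i=\rho z_i$,
$$f^i_*(a,b)=\lambda_i+\delta_i\big((1-2\gamma)u^i_o+\gamma+\gamma R_{\zeta_i}(a,b)\big),\qquad a,b\in\mathbb Z_3. \tag{D.2}$$
We have $|\dot z_i|\le1/t$, and $z_2-z_1\ge1/\sqrt t$ after some time $T$. Take $O$ and ρ from Lemma B.1(i), with $4C_0\rho\le c_0$.

Let $p$ be the weight of the safe action in $x^1_*$. Obtain $\tilde x$ from $x_*$ by spreading that weight evenly over $\mathbb Z_3$, which leaves Player 2's best responses unchanged. Our open set is given by $p(2)<\gamma$ and $\tilde x(2)\in O$.

Up to the first time at which the safe action is a best response, $p=p(2)e^{2-t}$ and $\tilde x$ satisfies (B.1). We work on this interval and show that there is no such time. Below, $C$ denotes constants that do not depend on γ or ν.

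*The lag in Player 1's estimate.* Put $\omega=1-u^1_o$, and assume $\omega(2)\le\gamma$. Let $B$ be Player 1's auxiliary payoff at the uniform profile, so that
$$1-B=\delta_1\big((1-2\gamma)\omega+\gamma(1-\zeta_1/3)\big)\le\omega+\gamma.$$
Put $\ell=u^1_*-B$. The payoff of the safe action minus the best payoff in $\mathbb Z_3$ is
$$\delta_1(\ell-\gamma A_1)-\lambda_1(B-1+\mu). \tag{D.3}$$

We have $\omega'=\delta_1\nu u^1_o-\lambda_1\omega$. Hence $\omega\le\omega(2)+\nu\log t$ and, by (D.1),
$$-B'\le C\gamma\bar\lambda+g,\qquad\text{where }g=\beta\lambda_1^2\omega+\nu u^1_o.$$
The function $y=\nu u^1_oH_1$ satisfies $y'\le\nu(1+\beta-\delta_1(2)y)$ and $y(2)\le H_1(2)$. It is therefore bounded independently of ν, so $g\le C\lambda_1$.

By (B.1), and since $1/t\le C\bar\lambda$,
$$\frac{d}{dt}(t\ell)=f^1_*(x_*)-B-B'\le C_0\gamma D^2+C\gamma\bar\lambda+g,\qquad\ell(2)\le2\gamma. \tag{D.4}$$
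For $s\le t$, put $L=\log(t/s)$. The bound $H_i'\le\beta$ gives $\lambda_i(s)\le(1+\beta L)\lambda_i(t)$. With (D.1), this yields $|D(s)-D(t)|\le C(1+L)^2\bar\lambda(t)$. Also $t^{-1}\int_0^tL^k\,ds=k!$. Integrating (D.4) therefore gives
$$\ell\le2C_0\gamma D^2+C\gamma\bar\lambda+\bar g,\qquad\text{where }\bar g=\frac1t\int_2^tg\,ds.$$
Using (B.1) and $D\le\rho$, we obtain constants $C_1,C_2$, independent of γ and ν, such that
$$\ell-\gamma A_1\le\gamma(C_1\bar\lambda-c_0D/2)+\bar g,\qquad\bar g\le C_2\lambda_1. \tag{D.5}$$

*Choice of parameters.* Since $D/\bar\lambda\to\infty$, we can choose successively:

1. $T_1$ such that $C_1\bar\lambda\le c_0D/4$ for $t\ge T_1$.
2. $\gamma\le\mu/4$ such that $\gamma C_1\bar\lambda\le\mu\lambda_1/4$ on $[2,T_1]$.
3. $T_2\ge T_1$ such that $\gamma c_0D/4>(C_2+1/\delta_1(2))\lambda_1$ for $t\ge T_2$.
4. ν and an upper bound on $\omega(2)$ such that $\bar g\le\mu\lambda_1/4$ and $\omega\le\mu/4$ on $[2,T_2]$.

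For $t\le T_2$, (D.5) gives $\ell-\gamma A_1\le\mu\lambda_1/2$, while $B-1+\mu\ge\mu/2$. For $t\ge T_2$, it gives $\delta_1(\ell-\gamma A_1)<-\lambda_1$. In both cases (D.3) is negative. So the safe action is never a best response.

Finally, $u^i_o\to0$ and $p\to0$. By (D.2), $\limsup f^i_*(x_*)\le2\gamma$, and hence $\limsup u^i_*\le2\gamma\le\mu$. □

**Proof of Theorem 4.4.** Let σ be a third absorbing state, with payoff 0. Take $z_1(2)=0$ and $z_2(2)=\varepsilon$. Then $z_1=0$ and $z_2'=-\lambda z_2$. Hence $(\log Hz_2)'=\lambda(H'-1)$, and $Hz_2\to\infty$ by (2.1). This is a source, and Proposition D.1 applies. □

**Lemma D.2.** *Under the hypotheses of Theorem 4.2, there is a source with $n+2$ states. Its set $U$ contains a pair of identical vectors and all pairs obtained from it by small changes in the non-absorbing states.*

**Proof.** The states are $1,\dots,n$, ⊤ and $\bot=n+1$, and we take σ=1. State $k\le n$ pays $r_k=(n+1-k)/n$, and both players have actions 0 and 1 there. With probability $1-\kappa$ the state does not change. Otherwise $(0,0)$ leads to state 1, $(1,1)$ leads to ⊤, and the other two pairs lead to $k+1$. We fix κ>0 in Step 1. Let $U$ consist of the pairs with $u^i_k-u^i_{k+1}\ge1/(2n)$ for both $i$ and all $k\le n$.

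On $\mathcal C=\{1\ge u_1\ge\dots\ge u_n\ge0\}$, with $u_{n+1}=0$, put $\alpha_k=u_1-u_{k+1}$ and $\chi_k=1-u_{k+1}$. Define
$$\Phi_k(u)=u_{k+1}+\frac{\alpha_k\chi_k}{\alpha_k+\chi_k},\qquad F(\lambda,u)=\lambda(r-u)+(1-\lambda)\kappa(\Phi(u)-u),$$
with $0/0=0$. Then $\Phi_k(u)$ is the value of the matrix $\begin{pmatrix}u_1&u_{k+1}\\u_{k+1}&1\end{pmatrix}$, so $F(\lambda,u)=T_{1-\lambda}u-u$. The function $\Phi_k$ is non-decreasing in $u$ and non-increasing in $k$. It is concave on $\mathcal C$, because the harmonic mean is concave.

All estimates below are uniform over the solutions starting in $U$. Vector inequalities hold coordinatewise.

*Step 1: each player learns her own auxiliary value.* Choose $c$ with $\underline\lambda=c/\log t\le\min_i\lambda_i$. We claim that all the gaps $u^i_k-u^i_{k+1}$ stay above $\underline\lambda/(4n)$. Work up to the first time at which this fails.

Fix a state $k$. Let $p,q$ be the two players' probabilities of action 1, and put $\pi_i=\alpha_k/(\alpha_k+\chi_k)$, evaluated at $u^i$. Then $\underline\lambda/(8n)\le\pi_i\le1/2$ and $|\dot\pi_i|\le C/(t\underline\lambda)$. Conditional on the event of probability κ, Player $i$'s expected continuation payoff is
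$$\Phi_k(u^i)+(\alpha_k+\chi_k)(p-\pi_i)(q-\pi_i).$$
Thus $(p,q)$ follows the best-response dynamic of the zero-sum game $(p-\pi_2)(q-\pi_1)$. In that game, $M-m\ge\pi_2|q-\pi_1|+\pi_1|p-\pi_2|$. Lemma A.1, applied on $[2,t]$ with $K=C/\underline\lambda(t)$, bounds both $|q-\pi_1|$ and $|p-\pi_2|$ by $C/(t\underline\lambda^2)$. Hence
$$(u^i)'=F(\lambda_i,u^i)+e^i,\qquad\|e^i\|\le\frac{C\kappa}{t\underline\lambda^2}, \tag{D.6}$$
with $C$ independent of κ.

Choose κ so that this bound is at most $\underline\lambda/(8n)$ for all $t\ge2$. Each gap $G$ then satisfies $G'\ge\underline\lambda/n-G-\underline\lambda/(4n)$, which is positive when $G=\underline\lambda/(4n)$. Since $\underline\lambda$ decreases, the claim follows. So (D.6) always holds, and $e^i$ is eventually smaller than any fixed power of $\lambda_1$ or $\lambda_2$.

*Step 2: the discounted values.* Let $V(\lambda)=\mathrm{Val}(1-\lambda)$ on the states $1,\dots,n$. The operator $T_{1-\lambda}$ preserves $\mathcal C$, so $V(\lambda)\in\mathcal C$. With $\alpha_0=0$, the equation $F(\lambda,V)=0$ gives
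$$\alpha_k^2=(\alpha_k+\chi_k)\left(\alpha_{k-1}+\frac{\lambda(r_k-V_k)}{(1-\lambda)\kappa}\right).$$
By induction, every $\alpha_k\to0$ as $\lambda\to0$. In particular $V_1=\alpha_n\to0$, so $\chi_k\to1$. It follows that $\alpha_1^2\sim\lambda/\kappa$ and that $\alpha_k^2\sim\alpha_{k-1}$ for $k\ge2$. Since $V_k=\alpha_n-\alpha_{k-1}$,
$$V_k(\lambda)\sim(\lambda/\kappa)^a,\qquad a=2^{-n}.$$
The Bewley–Kohlberg expansion gives $dV/d\lambda=O(\lambda^{a-1})$. Along a schedule, for $j\in\{2,4\}$, we therefore have
$$V(j\lambda)'=o(\lambda),\qquad F(\lambda,V(j\lambda))=-(j-1+o(1))\lambda r. \tag{D.7}$$

*Step 3: an upper bound.* Fix a player and drop her index. Put $y=\max_k(u_k-V_k(2\lambda))$. If $y\ge0$, then $F_k(\lambda,u)\le F_k(\lambda,V(2\lambda))$ at a maximising $k$. By (D.6) and (D.7), $y'\le-\lambda/(2n)$ whenever $t$ is large and $y\ge0$. By (2.1), eventually $u\le V(2\lambda)$. Thus $u\to0$, and for large $t$,
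$$\psi:=V(4\lambda)-u\ge c\lambda^a\qquad\text{for some }c>0. \tag{D.8}$$

*Step 4: the speed of the estimates.* Let $J(t)$ be the Jacobian of $F(\lambda,\cdot)$ at $u(t)$, and put $\mathcal Ly=y'-Jy$. The matrix $J$ is bounded and has non-negative off-diagonal entries. So the usual comparison principle holds: if $y(T)\ge0$ and $\mathcal Ly\ge0$ after $T$, then $y\ge0$ after $T$.

By concavity, every $C^1$ path $w$ in $\mathcal C$ satisfies
$$\mathcal L(u-w)\ge F(\lambda,w)-w'+e. \tag{D.9}$$
Taking $w=0$ gives $\mathcal Lu\ge\lambda r+e$. Since $u\to0$ and $|\lambda'|\le\beta\lambda^2$, for large $t$ we obtain
$$\mathcal L(\lambda^ju)\ge\lambda^{j+1}/(2n),\qquad j=1,2. \tag{D.10}$$

The vector $Y=F(\lambda,u)$ satisfies $\mathcal LY=Je+\lambda'\partial_\lambda F=O(\lambda^2)$. Fix a large $T$. By Step 1, $u(T)\ge\underline\lambda(T)/(4n)$. For large $K$, the comparison principle therefore applies to $K\lambda u\pm Y$. Hence $\|u'\|=O(\lambda)$, which is the first part of (D.1).

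*Step 5: the disagreement.* Now take $\mathcal L$, ψ and λ to be those of Player 2. The hypothesis on the horizons gives $\lambda_2-\lambda_1\ge\lambda^{2-\varepsilon}/2$ for large $t$. The function $F$ is affine in its first argument, with $\partial_\lambda F=r+o(1)$ at $u^1(t)$. So (D.9) with $w=u^1$ gives, for large $t$,
$$\mathcal L(u^2-u^1)\ge F(\lambda_2,u^1)-F(\lambda_1,u^1)+e^2-e^1\ge\lambda^{2-\varepsilon}/(4n).$$

With $w=V(4\lambda)$, (D.9) and (D.7) give $\mathcal L\psi\le C\lambda$. Choose $\varepsilon_1\in(a,\varepsilon)$. As $\psi\ge0$ and λ is non-increasing, $\mathcal L(\lambda^{1-\varepsilon_1}\psi)\le C\lambda^{2-\varepsilon_1}$. By these bounds and (D.10), for large $T$ and then large $K$, the comparison principle applies to
$$(u^2-u^1)-\lambda^{1-\varepsilon_1}\psi+K\lambda^2u^2.$$
With (D.8), this yields
$$z_2-z_1\ge c\lambda^{1-\varepsilon_1+a}-K\lambda^2.$$
Since $a<\varepsilon_1$ and eventually $\bar\lambda\le2\lambda$, the second part of (D.1) follows. □

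**Proof of Theorem 4.2.** Apply Proposition D.1 to the source in Lemma D.2. Take $\bar u_k=r_k$ for $k\le n$, $\bar u_\top=\bar u_o=\bar u_*=1$ and $\bar u_\bot=0$. □
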